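# A Dichotomy for Differentially Private Pattern-Avoiding Subsequence Computation in Data Streams

Claude

*Autonomous unpublished manuscript*

**Abstract.** The longest increasing subsequence (LIS) is the first member of a family of ordered statistics: for each order pattern $\pi$, one can ask for the length of the longest subsequence that avoids $\pi$. We classify these statistics by the additive error needed to release them after each of $T$ arrivals under event-level $(\varepsilon,\delta)$-differential privacy. The pattern is fixed, streams may repeat values, $\varepsilon\le1$, and $\varepsilon T$ is large. There are exactly two cases. A monotone pattern is equivalent to binary counting and has error polylogarithmic in $T$. Every other pattern needs polynomial error, and periodic recomputation is essentially optimal for it. Its optimal error is $(T/\varepsilon^2)^{1/3}$, up to factors polylogarithmic in $T/\delta$, when $0<\delta\le\varepsilon/10$ and the alphabet has at least $T$ values. It is $\Theta(\sqrt{T/\varepsilon})$ when $\delta=0$ and the alphabet has at least $2^{\sqrt{\varepsilon T}}$ values. The main tool is a simulation theorem: every non-monotone pattern can evaluate any weighted constraint problem on a tree, with linear overhead and two stream entries per private bit. The classification extends to sliding windows.

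## 1 Introduction

Many properties of a time series depend only on the relative order of its values. Such properties are commonly described by order patterns [3]. A stream avoids the pattern 21 when it is sorted. It avoids 321 when it interleaves two rising trends. It avoids 231 when no rise is followed by a fall below the start of that rise, which is the classical condition for sorting with a stack [25]. The length of the longest subsequence avoiding a pattern measures how much of the stream has the corresponding behavior.

Bonomi and Xiong [7] proposed to take private stream monitoring beyond counts to ordered statistics, and they studied the LIS, which is the case of the pattern 21. They observed that such statistics depend on the whole stream and do not split over blocks as counts do. This raises a basic question: which ordered statistics are inherently harder to release than counts, and by how much?

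Later work gives good multiplicative approximations for statistics that never decrease [18, 19]. That does not answer the question. When the statistic is linear in the stream length, a fixed relative error is a linear additive error, and it hides what happened in the recent past.

In this paper, we answer the question for every single forbidden pattern.

**Our Contributions.** We assume that the pattern is fixed, $\varepsilon\le1$, $\delta\le\varepsilon/10$, and $\varepsilon T$ is large. Streams may repeat values.

- Our main result is that every non-monotone pattern requires error $\Omega((T/\varepsilon^2)^{1/3}/\log^{1/6}T)$. This holds for values in $\{1,\dots,T\}$, even if the mechanism sees the stream in advance. For $\delta>0$ it matches, up to logarithmic factors, a baseline that applies to every statistic with sensitivity one and steps of size at most one.
- For $\delta=0$ and alphabets of size at least $2^{\sqrt{\varepsilon T}}$, every non-monotone pattern has optimal error $\Theta(\sqrt{T/\varepsilon})$. For values in $\{1,\dots,T\}$ the lower bound survives up to a factor $T^\gamma$, for any fixed $\gamma>0$, provided $\varepsilon\le T^{-\gamma}$.
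- We prove a simulation theorem that turns any weighted constraint problem on a tree into a stream. It yields both small-alphabet bounds, one from the Hadamard transform and the other from a product code.
- To complete the classification, we show that monotone patterns are equivalent to binary counting. For $\delta>0$ and long streams, we also determine the dependence on the pattern length up to logarithmic factors.

Section 2 reviews earlier work, and Section 3 gives the model and the baseline. Section 4 develops the simulation. Sections 5 and 6 treat non-monotone and monotone patterns. Section 7 covers sliding windows, Section 8 collects the results, and Section 9 concludes.

## 2 Related Work

We group the closest work into count based statistics, ordered statistics, and lower bounds.

**Count Based Statistics.** The binary tree mechanism of Dwork et al. [13] and Chan et al. [9] counts with error $O(\log^2T/\varepsilon)$. Bairaktari, Dahl and Larsen [2] and Harrison and Leeman [22] proved matching lower bounds. In particular, the optimal expected maximum error is $\Theta(\log^2T)$ for fixed $\varepsilon\le1$ and $\delta=0$. Section 6 feeds the increments of a statistic to a counter, an idea used for graphs by Song et al. [27] and Fichtenberger, Henzinger and Ost [18].

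**Ordered Statistics.** After [7], Blocki et al. [6] gave a one-time private approximation of the LIS in a window. Gogate, Tomashevsky and Zhou [19] gave a continual one for prefixes in sublinear space. Both incur multiplicative error.

Without privacy, longest pattern-avoiding subsequences were studied by Albert et al. [1]. Monotone and non-monotone patterns are known to behave differently in non-adaptive property testing [26] and in streaming pattern detection [4]. The connection between stacks and overlapping intervals, which we use in Lemma 7, goes back to Even and Itai [17]. Bhatnagar and Linial [5] showed that a small change to a permutation can alter many rows of its Robinson–Schensted shape. Theorem 20 uses a programmable form of that effect.

**Lower Bounds.** The closest result is that of Jain, Raskhodnikova, Sivakumar and Smith [24]. They obtained the exponents $1/3$ and $1/2$ for the maximum of many sums, by letting the end of a stream pose successive queries about its beginning. We follow this plan. Their $T^{1/3}$ bound uses records with polynomially many bits, whereas in ours a record is a single $O(\log T)$-bit number. For distinct elements with deletions, a reconstruction attack gives the exponent $1/4$ [23].

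Our final steps use known methods: reconstruction from Hadamard queries [12, 15], packing [21], and error-correcting codes for nonlinear queries [10]. Theorem 15 draws on adaptive threshold queries [8] and on the fact that pure privacy extends from fixed to adaptive streams [11]. Our contribution is to realize these attacks inside every non-monotone pattern at optimal cost.

## 3 Preliminaries

A stream $\sigma=\sigma(1),\dots,\sigma(T)$ has entries in $[N]=\{1,\dots,N\}$, and $\sigma[i,j]$ denotes a contiguous segment. A *pattern* is a permutation $\pi$ of length $|\pi|\ge2$. It is *monotone* if it is increasing or decreasing. An *occurrence* of $\pi$ is a subsequence of $|\pi|$ distinct values in the same relative order as $\pi$.

Let $L_\pi(\sigma)$ be the length of the longest subsequence with no occurrence of $\pi$, and let $D_\pi(\sigma)=|\sigma|-L_\pi(\sigma)$ be the number of entries that must be deleted. Releasing one is equivalent to releasing the other. The strict LIS of [7] is $L_{21}$ of the stream with entries $T\sigma(i)-i$. Only relative order matters, so we build streams from real numbers and relabel them at the end.

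**Example 1.** For $\sigma=3,1,5,2,6,4$ we have $L_{21}(\sigma)=3$. The occurrences of 312 are $3,1,2$ and $5,2,4$. Deleting the entry 2 destroys both, so $D_{312}(\sigma)=1$.

### 3.1 Differential Privacy

A *mechanism* produces one number at each time $t$, as a function of $\sigma[1,t]$ and a random seed. An *offline* mechanism may read all of $\sigma$ first.

**Definition 2** (Differential Privacy [9, 13])**.** A mechanism $M$ is $(\varepsilon,\delta)$-private if
$$\Pr[M(\sigma)\in S]\le e^\varepsilon\Pr[M(\sigma')\in S]+\delta$$
for all streams $\sigma,\sigma'$ differing in one entry and all events $S$. Privacy is *pure* if $\delta=0$.

**Definition 3** (Error)**.** A mechanism for $\pi$ has error $E$ if, on every stream, with probability at least $0.99$, its output at every time $t$ is within $E$ of $L_\pi(\sigma[1,t])$.

Throughout, $0<\varepsilon\le1$ and $0\le\delta\le\varepsilon/10$. We write $C_\pi$ for a sufficiently large constant depending on $\pi$. In lower bounds, a stream shorter than $T$ is completed with a constant suffix.

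**Statistical tools.** We use three standard facts [14].

- A vector query with $\ell_1$-sensitivity $\Delta$ becomes $(\varepsilon,0)$-private after adding Laplace noise of scale $\Delta/\varepsilon$ to each coordinate.
- A vector query with $\ell_2$-sensitivity $\Delta$ becomes $(\varepsilon,\delta)$-private after adding Gaussian noise of standard deviation $O(\Delta\sqrt{\log(1/\delta)}/\varepsilon)$.
- *Group privacy:* for streams differing in $g$ entries, Definition 2 holds with parameters $g\varepsilon$ and $\delta(e^{g\varepsilon}-1)/(e^\varepsilon-1)$.

### 3.2 A Baseline Approach

Deleting an entry lowers $L_\pi$ by zero or one. Hence replacing or appending an entry changes it by at most one. The baseline, which is the recomputation method of [24], uses nothing else. It releases a noisy value every $b$ steps and repeats its latest value in between, starting from zero.

**Theorem 4** (Baseline Utility)**.** *For every pattern and alphabet there is an $(\varepsilon,0)$-private mechanism with error $O(\sqrt{T/\varepsilon})$. For $\delta>0$ there is an $(\varepsilon,\delta)$-private mechanism with error $O((T\log T\log(1/\delta)/\varepsilon^2)^{1/3})$.*

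*Proof.* There are $m=\lfloor T/b\rfloor$ releases, each of sensitivity one. For pure privacy, draw in advance a noise vector $z\in\mathbb R^m$ with density proportional to $\exp(-\varepsilon\|z\|_\infty)$, as in [21, 28]. Privacy follows from the triangle inequality. Since $\mathbb E\|z\|_\infty=m/\varepsilon$, Markov's inequality bounds the error by $b+100m/\varepsilon$. With Gaussian noise the error is $b+O(\sqrt{m\log T\log(1/\delta)}/\varepsilon)$. In each case choose $b$ to balance the two terms. □

This bound concerns accuracy only. We make no claim about the time needed to compute $L_\pi$ for a general pattern.

## 4 Embedding Framework

We first reduce all non-monotone patterns to one problem about intervals. We then show that this problem can evaluate constraint problems on trees.

### 4.1 From Patterns to Arcs

**Lemma 5** (Repetition)**.** *Replacing each entry of a stream by a run of $r$ copies multiplies $D_\pi$ by $r$.*

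*Proof.* An occurrence uses at most one entry of each run. So whether a subsequence avoids $\pi$ depends only on the runs it meets, and a longest one takes those runs in full. □

**Lemma 6** (Padding)**.** *Let $\tau$ be the pattern formed in $\pi$ by the consecutive values $j,\dots,j'$. For every $N$ there is a word $A$ of length $|\pi|-|\tau|$ with the following property. If $\sigma^*$ is obtained from a stream $\sigma$ over $[N]$ by replacing each entry $y$ with the block $A\,y\,A$, then $D_\pi(\sigma^*)=D_\tau(\sigma)$.*

*Proof.* Obtain $A$ from $\pi$ by removing the values $j,\dots,j'$, renaming each value $i<j$ as $i-j$, and renaming each value $i>j'$ as $N+i$.

The stream $\sigma^*$ has only $j-1$ distinct values below 1 and only $|\pi|-j'$ above $N$. In an occurrence of $\pi$, the entries of ranks $j,\dots,j'$ therefore lie in $[N]$. They are entries of $\sigma$ and form $\tau$. Thus any deletion set that removes $\tau$ from $\sigma$ removes $\pi$ from $\sigma^*$.

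Conversely, take a deletion set that removes $\pi$ from $\sigma^*$, and delete from $\sigma$ each entry whose block it touches. Suppose an occurrence of $\tau$ remains. In $\sigma^*$ there is an intact copy of $A$ before it, after it, and between any two of its entries. These copies supply the other entries of $\pi$ in the required places, a contradiction. □

If $\pi$ is not monotone, then $\pi^{-1}$ has an interior local extremum. So some three consecutive values of $\pi$ form 132, 213, 231 or 312. Negating a stream exchanges 132 with 312, and 213 with 231. It therefore suffices to construct hard streams for **312 and 231**.

An *arc* is an interval $[a,b]$ with $a<b$. Arcs $[a,b]$ and $[a',b']$ *cross* if $a<a'<b<b'$ or $a'<a<b'<b$. For a multiset $\mathcal A$ of arcs, let $\operatorname{cost}(\mathcal A)$ be the least number of arcs whose removal leaves no crossing.

**Lemma 7** (Arc Encoding)**.** *Let $\mathcal A$ consist of arcs $[a_i,b_i]$ with all endpoints distinct, and let $\sigma=b_1,a_1,b_2,a_2,\dots$*

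1. *If $b_1<b_2<\cdots$ (right order), then $D_{312}(\sigma)=\operatorname{cost}(\mathcal A)$.*
2. *If $a_1<a_2<\cdots$ (left order), then $D_{231}(\sigma)=\operatorname{cost}(\mathcal A)$.*

*Proof.* A crossing $a_i<a_j<b_i<b_j$ gives the occurrence $b_i,a_i,a_j$ in the first case and $b_i,b_j,a_j$ in the second. Hence the arcs untouched by a valid deletion set do not cross, and $D\ge\operatorname{cost}$.

In right order, each $b_i$ exceeds all earlier entries. So an occurrence of 312 has the form $y,a_i,a_j$ with $i<j$ and $a_i<a_j<y\le b_i<b_j$. Arcs $i$ and $j$ cross. Deleting the left endpoints of an optimal set of removed arcs therefore destroys every occurrence.

In left order, each $a_i$ is below all later entries. So an occurrence of 231 has the form $b_i,b_j,y$ with $i<j$ and $a_i<a_j\le y<b_i<b_j$. Again arcs $i$ and $j$ cross, and we delete right endpoints. □

**Example 8.** The arcs $[1,3],[2,5],[4,6]$ give the stream of Example 1 in either order. Only the middle arc has to be removed. Deleting its left endpoint removes 312, and deleting its right endpoint removes 231.

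We use three operations on arcs.

- **Separation.** Shared endpoints can be made distinct without changing which arcs cross. Near a shared point, first end the arcs that end there, shorter ones first. Then start the arcs that start there, longer ones first. Nest identical arcs.
- **Rotation.** Moving the rightmost point to the far left, with all arc ends attached to it, does not change which arcs cross. Indeed, two arcs cross exactly when their four endpoints are distinct and alternate in cyclic order.
- **Cancellation.** If an arc $G$ crosses exactly one arc $Q$, then $\operatorname{cost}(\mathcal A)=1+\operatorname{cost}(\mathcal A\setminus\{G,Q\})$. One of the two must be removed, and removing $Q$ is never worse.

### 4.2 Tree Programs

**Definition 9** (Tree Program)**.** A *tree program* is a rooted tree with at least one edge, in which each node $v$ has $m_v$ states. Each edge $uv$, where $u$ is the parent, has a relation $R_{uv}\subseteq[m_u]\times[m_v]$ and a positive integer weight $w_{uv}$. An assignment of states *satisfies* $uv$ if its pair of states lies in $R_{uv}$. Its *score* is the total weight of the satisfied edges.

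The input $x\in\{0,1\}^n$ enters through $n$ *input edges* of weight one. The $p$-th joins a node with two states, named 0 and 1, to a one-state leaf. It is satisfied when that node has state $x_p$. All other edges are *public* and do not depend on $x$.

Let $\operatorname{OPT}_x(q)$ be the maximum score with the root in state $q$. The *size* of the program is
$$S=\sum_{uv}w_{uv}\,(|R_{uv}|+m_u+m_v).$$

**Construction Description.** Give each node $v$ a block of points $v_0<v_1<\dots<v_{m_v+1}$. Arrange the blocks in postorder, so that the root $o$ comes last. Let $F_v$ be twice the total weight of the edges at $v$. For a root state $q$, the multiset $\mathcal A_q$ contains the following arcs.

- *Links:* $w_{uv}$ copies of $[v_j,u_i]$, for every edge $uv$ and every $(i,j)\in R_{uv}$.
- *Left fans:* $F_v$ copies of $[v_0,v_i]$, for every node $v$ and every $i\in[m_v]$.
- *Right fans:* $F_v$ copies of $[v_i,v_{m_v+1}]$, for every $v\ne o$ and every $i\in[m_v]$. At the root there are instead $2F_o$ copies of $[o_i,o_{m_o+1}]$, and only for $q\le i\le m_o$.

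There are $O(S)$ arcs. In a large non-crossing family the two fans of a node meet at one point, which plays the role of its state. The asymmetry at the root makes its fans meet at $o_q$.

**Lemma 10** (Layout)**.** *The largest non-crossing subfamily of $\mathcal A_q$ has $\Phi_q+\operatorname{OPT}_x(q)$ arcs, where*
$$\Phi_q=F_o\,q+2F_o(m_o+1-q)+\sum_{v\ne o}F_v(m_v+1).$$

*Proof.* Take an assignment $(q_v)$ with $q_o=q$. At each node keep the left fan arcs with $i\le q_v$ and the right fan arcs with $i\ge q_v$. This gives $\Phi_q$ arcs. For each satisfied edge also keep the links joining the two chosen points.

No kept fan arc of $v$ has $v_{q_v}$ in its interior, so fan arcs cross neither each other nor the kept links. The links do not cross either. If $v<v'<u$ in postorder and $u$ is the parent of $v$, then $v'$ is a proper descendant of $u$, so its parent comes no later than $u$. This proves the lower bound.

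For the upper bound, fix a non-crossing subfamily. At a node $v$, let $\lambda_v$ and $\rho_v$ be the smallest and largest indices at which a kept link has an endpoint. If there is no such link, set both to the largest index of a kept left fan arc, or to 1 if there is none. In all cases, kept left fan arcs have index at most $\lambda_v$ and kept right fan arcs have index at least $\rho_v$.

For $v\ne o$ put $s_v=\rho_v-\lambda_v$. The number of kept fan arcs at $v$ is at most $F_v(m_v+1)-F_vs_v$.

At the root put $\lambda'=\min(\lambda_o,q)$, $\rho'=\max(\rho_o,q)$ and $s_o=\rho'-\lambda'$. Since $\lambda_o+q\le\lambda'+\rho'$, the number of kept fan arcs there is at most
$$F_o\lambda_o+2F_o(m_o+1-\rho')\le F_o\,q+2F_o(m_o+1-q)-F_os_o.$$
So the fans contribute at most $\Phi_q-\sum_vF_vs_v$ in total.

Assign state $q$ to the root and state $\lambda_v$ to every other node. Consider an edge $uv$. If $s_u+s_v=0$, it contributes at most $w_{uv}$ links, and none unless the assignment satisfies it.

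Suppose $s_u+s_v\ge1$. The distinct kept links of $uv$ are nested, and passing from one to the next moves at least one endpoint outward. So there are at most $1+s_u+s_v\le2(s_u+s_v)$ of them, each with at most $w_{uv}$ copies. Finally,
$$\sum_{uv}2w_{uv}(s_u+s_v)=\sum_vF_vs_v.$$
The links of such edges are thus paid for by the lost fan arcs. The subfamily has at most $\Phi_q$ arcs plus the score of the assignment. □

**Theorem 11** (Simulation)**.** *Let $\pi$ be non-monotone. For every tree program of size $S$ there are streams $\sigma_x$, $x\in\{0,1\}^n$, with the following properties.*

1. *They have a common length $O_\pi(S)$ and a common alphabet of size $O_\pi(S)$.*
2. *Flipping one bit of $x$ changes two entries.*
3. *For each root state $q$ there are $t_q$ and $c_q$, independent of $x$, with*
$$D_\pi(\sigma_x[1,t_q])=c_q-\operatorname{OPT}_x(q).$$

*Proof.* By Lemma 6 we may assume that $\pi$ is 312 or 231. The number of arcs of $\mathcal A_q$ does not depend on $x$. By Lemma 10, it suffices to obtain each $\operatorname{cost}(\mathcal A_q)$, up to a known constant, at a fixed time. Start from $\mathcal A_1$, including for now both possible links of every input edge.

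For 312, separate the endpoints and list the arcs in right order. The right fan of the root comes last, in the order $i=m_o,m_o-1,\dots,1$. Hence every $\mathcal A_q$ is a prefix of the list.

For 231, rotate the point $o_{m_o+1}$ to the far left and then separate. Each arc of the root's right fan now has its right endpoint near some $o_i$. Surround that endpoint with a tiny new arc containing no other endpoint, and list all arcs in left order. Every old arc starts to the left of all tiny arcs, so the tiny arcs come last, in increasing order of $i$. Once those with $i<q$ have arrived, cancellation shows that the cost is $2F_o(q-1)+\operatorname{cost}(\mathcal A_q)$.

Now, given $x$, shrink the unwanted link of each input edge. Keep the endpoint by which it was sorted, and move the other endpoint so close that no endpoint lies between them. The shrunken arc crosses nothing and keeps its place in the list. Encode the list by Lemma 7. Flipping a bit shrinks one link and restores another, which changes two entries. □

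In our applications the public edges act as hard constraints. Let $\operatorname{agr}_v(q)$ be the largest number of satisfied input edges in the subtree of $v$, over assignments that give $v$ state $q$ and satisfy all public edges of that subtree.

**Lemma 12** (Agreement)**.** *Fix $x$. Suppose that for each public edge $uv$, every state of $u$ is related to some state of $v$, and any two values of $\operatorname{agr}_v$ differ by at most $w_{uv}$. Then $\operatorname{OPT}_x(q)$ equals $\operatorname{agr}_o(q)$ plus the total public weight.*

*Proof.* We prove the same statement for every subtree, from the leaves upward. Given the state of $u$, choosing an unrelated state for a child $v$ across a public edge loses $w_{uv}$. By induction it gains at most $w_{uv}$ in the subtree of $v$. So some related state is optimal. □

## 5 Non-Monotone Patterns

### 5.1 Approximate Privacy

A reconstruction attack on $n$ bits uses $n$ linear queries and forces error about $\sqrt n$. Writing each query into the stream would take about $n^2$ entries in total and give only $T^{1/4}$. Our program shares work among the queries, as the fast Hadamard transform does. Moreover, its weights only have to dominate random fluctuations. Together these savings bring the length down to about $n^{3/2}$.

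For $n=2^d$, let $H$ be the matrix with entries $(-1)^{\langle j,p\rangle}$, where $j,p\in\{0,1\}^d$. The next lemma is the attack of [15] in the form we need.

**Lemma 13** (Reconstruction)**.** *Let $\sigma_x$, $x\in\{0,1\}^n$, be streams of a common length at most $\varepsilon T$, such that flipping a bit changes at most two entries. Suppose that, for at least 99% of all $x$, each coordinate of $Hx$ equals a fixed affine function of the values $D_\pi(\sigma_x[1,t])$, whose linear coefficients have absolute sum at most 3. Then every $(\varepsilon,\delta)$-private mechanism for $\pi$, even offline, has error at least $\sqrt n/(120\varepsilon)$.*

*Proof.* Let $r=\lfloor1/\varepsilon\rfloor\ge1/(2\varepsilon)$, and suppose the error is at most $r\sqrt n/60$. Choose $x$ uniformly, repeat each entry of $\sigma_x$ exactly $r$ times, and run the mechanism.

By Lemma 5, with probability at least $0.98$ we obtain a vector $y$ with $\|y-Hx\|_\infty\le\sqrt n/20$. Since $H/\sqrt n$ is orthogonal, $\|H^{-1}y-x\|_2^2\le n/400$. Rounding then gets at most $n/100$ bits wrong. So the expected fraction of wrong bits is below $0.03$.

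Now consider two inputs that differ only in bit $p$, and let $\beta,\beta'$ be the probabilities of guessing this bit wrongly on each. Their streams differ in at most $2r$ entries, and $\delta(e^2-1)/\varepsilon\le0.64$. Group privacy gives
$$1-\beta\le e^2\beta'+0.64,\qquad 1-\beta'\le e^2\beta+0.64.$$
Thus $(\beta+\beta')/2\ge0.36/(1+e^2)>0.04$. Averaging over all such pairs gives a contradiction. □

**Theorem 14** (Approximate Privacy Lower Bound)**.** *Let $\pi$ be non-monotone, $N\ge T$ and $\varepsilon T\ge C_\pi$. Every $(\varepsilon,\delta)$-private mechanism for $\pi$, even offline, has error*
$$\Omega_\pi\!\left(\frac{(T/\varepsilon^2)^{1/3}}{\log^{1/6}T}\right).$$

*Proof.* Take a complete binary tree of height $d$, and index its $n=2^d$ bottom nodes by $\{0,1\}^d$. The states of a node of height $h$ are the $2^{h+1}$ affine functions $\mathbb F_2^h\to\mathbb F_2$. A public edge requires the child's function to be the restriction of the parent's function to the corresponding half of the cube. A bottom node has the two constant functions as states, and we attach an input edge to it.

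Then $\operatorname{agr}_v(f)$ is the number of bottom nodes below $v$ at which $f$ agrees with $x$. Give the edge above a node of height $h$ the weight
$$w_h=\left\lceil\sqrt{2^{h+1}\ln(400n(d+1))}\,\right\rceil.$$
For uniform $x$, Hoeffding's inequality gives
$$\Pr\left[\,|\operatorname{agr}_v(f)-2^{h-1}|>w_h/2\,\right]\le2\exp(-w_h^2/2^{h+1})\le\frac1{200n(d+1)}.$$
There are $2n(d+1)$ pairs $(v,f)$. So Lemma 12 applies for at least 99% of all $x$. For the root state $f_j(p)=\langle j,p\rangle$ we have
$$\operatorname{agr}_o(f_j)=|\{p:f_j(p)=0\}|-(Hx)_j.$$

There are $n/2^h$ edges above height $h$, and each contributes $10\cdot2^hw_h$ to the size. Hence
$$S=O\Big(n\sum_hw_h\Big)=O(n^{3/2}\sqrt{\log n}).$$
We can therefore choose a power of two $n=\Omega_\pi((\varepsilon T)^{2/3}/\log^{1/3}T)$ for which the streams of Theorem 11 have length and alphabet size at most $\varepsilon T$. Lemma 13 completes the proof. □

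### 5.2 Pure Privacy

On a large alphabet, a single private value can be located by binary search. Each comparison takes a constant number of arcs, and cancellation withdraws it before the next one.

**Theorem 15** (Pure Privacy, Large Alphabet)**.** *Let $\pi$ be non-monotone, $\varepsilon T\ge C_\pi$ and $N\ge2^{\sqrt{\varepsilon T}}$. Every $(\varepsilon,0)$-private mechanism for $\pi$ has error $\Omega_\pi(\sqrt{T/\varepsilon})$.*

*Proof.* Put $r=\lfloor\sqrt{T/\varepsilon}/(80|\pi|)\rfloor$ and $m=\lceil2\varepsilon r\rceil+1$. The secret $z$ is one of the $2^m$ odd integers in $(0,2^{m+1})$. Binary search finds $z$ using distinct even thresholds $b_1,\dots,b_m$ in this range, each determined by the earlier answers. We represent $z$ by an arc $P$, and $b_i$ by an arc $Q_i$ that crosses $P$ exactly when $z<b_i$.

*Right order.* Let $U=2^{m+1}$ and begin with $P=[z,U]$. In round $i$ append
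$$Q_i=[b_i,\,U+3i],\qquad G_i=[U+3i-1,\,U+3i+1].$$
The arc $G_i$ crosses only $Q_i$. By cancellation, the cost just after $Q_i$ arrives is $i-1+\mathbf 1[z<b_i]$.

*Left order.* Let $U=10(m+1)$ and begin with $P=[0,U+z]$. In round $i$, with $y=10i$, append
$$G_i=[y-1,y+2],\quad Q_i=[y,U+b_i],\quad G_i'=[y+1,y+4],\quad G_i''=[y+3,y+5].$$
The only crossings involving the three short arcs are $Q_iG_i$, $G_iG_i'$ and $G_i'G_i''$. In a completed round, cancel $G_i''$ with $G_i'$, and then $G_i$ with $Q_i$. Just after $G_i'$ arrives, cancel it with $G_i$. The cost at that moment is $2i-1+\mathbf 1[z<b_i]$.

Apply Lemmas 7 and 6, and repeat each entry $r$ times. The resulting stream $\sigma_z$ has length at most $20|\pi|mr\le T$. These streams use $2^{m+1}+O_\pi(m)\le N$ values in total. If the error is below $r/2$, rounding the outputs at $m$ fixed times recovers all the answers.

Let $B_z$ be the event that the rounded outputs give the answer sequence of $z$. It has probability at least $0.99$ on $\sigma_z$. Form $\sigma_z'$ by replacing $z$ with 1 in the arc $P$, leaving all thresholds unchanged. This changes at most $r$ entries, so $B_z$ has probability at least $0.99e^{-\varepsilon r}$ on $\sigma'_z$.

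Run the mechanism on all the streams $\sigma_z'$ with the same seed. For two different secrets, consider the first round in which their answers differ. The two modified streams coincide through this round, so their outputs coincide too. Hence, for each seed, at most one secret $z$ has $B_z$ occur on $\sigma_z'$. It follows that $0.99\cdot2^me^{-\varepsilon r}\le1$, contradicting the choice of $m$. □

On a small alphabet we use the nonlinear power of tree programs to decode a product code [16].

**Theorem 16** (Pure Privacy, Small Alphabet)**.** *Let $\pi$ be non-monotone and fix $\gamma\in(0,1)$. Suppose $N\ge T$ and $C_{\pi,\gamma}/T\le\varepsilon\le T^{-\gamma}$. Every $(\varepsilon,0)$-private mechanism for $\pi$, even offline, has error $\Omega_{\pi,\gamma}(T^{-\gamma}\sqrt{T/\varepsilon})$.*

*Proof.* Let $\kappa=\lceil8^{1/\gamma}\rceil$. By the Gilbert–Varshamov bound there is a map $\mathrm{Enc}:\{0,1\}^\kappa\to\{0,1\}^{8\kappa}$ whose codewords differ pairwise in at least $\kappa$ places. Take a complete $8\kappa$-ary tree of height $d$, and put $K=\kappa^d$ and $n=8^dK$.

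*Encoding.* A node of height $h$ receives a message $\mu:[\kappa]^h\to\{0,1\}$. If $h\ge1$, it computes $c^j=\mathrm{Enc}(\mu(\cdot,j))$ for each $j\in[\kappa]^{h-1}$, and passes the message $j\mapsto c^j_p$ to its $p$-th child. Each bottom node receives one bit. A root message of $K$ bits thus determines an input $x\in\{0,1\}^n$.

*Program.* A state at height $h\ge1$ is a triple $(i,j,y)\in[\kappa]\times[\kappa]^{h-1}\times\{0,1\}^\kappa$. It has *address* $(i,j)$ and *claims* the bit $y_i$. A bottom state is a bit, has the empty address, and claims itself. The edge to the $p$-th child requires that child to have address $j$ and to claim $\mathrm{Enc}(y)_p$. Attach the input edges to the bottom nodes.

Give the edge above a node of height $h$ weight $(8\kappa)^h$, the number of inputs below it. Then Lemma 12 applies for every $x$. These edges contribute $O_\kappa(n\kappa^h)$ to the size, so $S=O_\kappa(nK)$.

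*Gap.* Call $(i,j,y)$ *correct* if $y=\mu(\cdot,j)$, and call a bottom state correct if it equals the received bit. A correct state claims the true bit at its address. It is related to a correct state of every child, so its agreement is $(8\kappa)^h$.

An incorrect state at height $h\ge1$ forces at least $\kappa$ children to claim false bits, and hence to be incorrect. By induction its agreement is at most $(8\kappa)^h-\kappa^h$. For any two root messages, some root state is correct for exactly one of them. Their values of $\operatorname{OPT}$ at that state differ by at least $K$.

*Packing.* Let $B\ge1$ be such that Theorem 11 gives length and alphabet size at most $BnK$. Choose the largest $d$ with $BK^2\le\varepsilon T$. Then $d\ge1$, $K=\Omega_{\pi,\gamma}(\sqrt{\varepsilon T})$ and $8^d\le K^\gamma\le T^{\gamma/2}$.

Repeat each entry $r=\lfloor K/(8\varepsilon n)\rfloor$ times. We have $r\ge1$, because $K/(8\varepsilon n)\ge T^{\gamma/2}/8$ and $T$ is large. The $2^K$ streams have length at most $T$, and any two differ in at most $2nr$ entries.

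If the error is below $rK/2$, their sets of accurate outputs are disjoint. By group privacy, on any one of these streams each set has probability at least $0.99e^{-K/4}$. This is impossible, since $0.99\cdot2^Ke^{-K/4}>1$. So the error is at least $rK/2=\Omega(8^{-d}K/\varepsilon)$, which gives the claim. □

Taking $\varepsilon=T^{-\gamma}$ with $\gamma$ small rules out any pure privacy bound $O(T^{1/2-\eta}\varepsilon^{-c})$ with constants $\eta,c>0$, even on the alphabet $[T]$.

## 6 Monotone Patterns

By negating the stream, we may assume $\pi=(k+1)\,k\cdots1$. Constants in this section are independent of $k$. One entry can affect $L_\pi$ at many times, but we show that its effect switches on and off only $O(k)$ times. The proof uses the lattice method of Topkis [29]. We allow moving segments so that the lemma also covers sliding windows.

**Lemma 17** (Influence)**.** *Let $I_1,\dots,I_T$ be intervals of positions whose left and right ends are both non-decreasing. For a position $z$, put*
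$$\Delta_t=L_\pi(\sigma|_{I_t})-L_\pi(\sigma|_{I_t\setminus\{z\}})\in\{0,1\}.$$
*Then $\{t:\Delta_t=1\}$ is a union of at most $k$ intervals.*

*Proof.* Write $i\prec j$ if $i<j$ and $\sigma(i)>\sigma(j)$. A set of positions avoids $\pi$ exactly when it has no chain of length $k+1$.

A *labeling* is a pair of maps $a,b:[T]\to\{0,\dots,k\}$ with $a(i)\le b(i)$ for all $i$, and $b(i)\le a(j)$ whenever $i\prec j$. It *selects* $i$ if $a(i)<b(i)$. It is *$t$-feasible* if both maps equal 0 before $I_t$ and equal $k$ after $I_t$.

A $t$-feasible labeling selects a $\pi$-avoiding subset of $I_t$. Every such subset $X$ arises in this way. Indeed, for $i$ up to the end of $I_t$, let $a(i)$ be the length of a longest chain in $\{j\in X:j\prec i\}$, and let $b(i)=a(i)+\mathbf 1[i\in X]$.

The *value* of a labeling is the number of selected positions other than $z$. Call it *$t$-optimal* if it has maximum value among $t$-feasible labelings. Then $\Delta_t=1$ exactly when some $t$-optimal labeling selects $z$.

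The pointwise maximum $f\vee g$ and minimum $f\wedge g$ of two labelings are labelings, and
$$\operatorname{value}(f\vee g)+\operatorname{value}(f\wedge g)\ge\operatorname{value}(f)+\operatorname{value}(g).$$
To see this, fix a position. If $f$ and $g$ both select it, then so do $f\vee g$ and $f\wedge g$. If only one selects it, then at least one of the new labelings does, since the sum of the two widths $b-a$ is preserved.

Let $s\le t$, let $f$ be $s$-optimal, and let $g$ be $t$-optimal. Since the ends of the intervals do not decrease, $f\vee g$ is $s$-feasible and $f\wedge g$ is $t$-feasible. By the inequality, they are $s$-optimal and $t$-optimal respectively.

For $c\in[k]$, let $J_c$ be the set of times at which some optimal labeling has $a(z)<c\le b(z)$. Suppose $s<t<u$, with $s,u\in J_c$ witnessed by $f$ and $h$. For any $t$-optimal $g$, the labeling $(g\wedge f)\vee h$ is $t$-optimal and has $a(z)<c\le b(z)$. So each $J_c$ is an interval, and their union is $\{t:\Delta_t=1\}$. □

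**Algorithm Description.** At time $t$, compute the bit $y_t=L_\pi(\sigma[1,t])-L_\pi(\sigma[1,t-1])$. Pass it to a private counter and report the counter's output.

**Privacy Analysis.** The counter only has to protect groups of $4k$ bits.

**Theorem 18** (Equivalence with Counting)**.** *An $(\varepsilon/(4k),\delta/(12k))$-private counter for $T$ bits gives an $(\varepsilon,\delta)$-private mechanism for $\pi$ with the same error. Conversely, an $(\varepsilon,\delta)$-private mechanism for $\pi$ with length and alphabet size $4kT$ gives an $(\varepsilon,\delta)$-private counter for $T$ bits with no larger error.*

*Proof.* Let $\sigma$ and $\sigma'$ differ at $z$, and take $I_t=[1,t]$. The streams agree once $z$ is removed, so
$$g_t:=L_\pi(\sigma|_{I_t})-L_\pi(\sigma'|_{I_t})=\Delta_t-\Delta_t'.$$
With $g_0=0$, Lemma 17 gives
$$|g_t|\le1,\qquad\sum_t|y_t-y_t'|=\sum_t|g_t-g_{t-1}|\le4k.\tag{1}$$
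Group privacy proves the first claim.

For the second, encode the bit $x_t$ by the two entries $3t$ and $3t+1-2x_t$. Then $D_{21}$ of the first $2t$ entries is $x_1+\dots+x_t$. Apply Lemma 6 with $\tau=21$. □

Both reductions also preserve expected maximum error. By [2, 22], its optimal value is therefore $\Theta(\log^2T)$ when $k$ and $\varepsilon$ are fixed, $\delta=0$ and $N\ge T$.

**Utility Analysis.** The binary tree counter gives explicit bounds.

**Theorem 19** (Monotone Utility)**.** *For every alphabet there is an $(\varepsilon,0)$-private mechanism for $\pi$ with error $O(k\log^2T/\varepsilon)$. For $\delta>0$ there is an $(\varepsilon,\delta)$-private mechanism with error $O(\sqrt{k\log(1/\delta)}\log^{3/2}T/\varepsilon)$.*

*Proof.* When a dyadic interval of times ends, release a noisy sum of $y_t$ over it. By (1), changing one entry changes each such sum by at most 2, and changes the sums of one level by at most $4k$ in total. So the $\ell_1$-sensitivity is $O(k\log T)$ and the $\ell_2$-sensitivity is $O(\sqrt{k\log T})$. Calibrate Laplace or Gaussian noise accordingly.

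Each output adds $O(\log T)$ independent noise terms. By a Chernoff bound, their sum exceeds $O(\log T)$ times the noise scale with probability at most $1/(100T)$. A union bound finishes the proof. □

The factor $\sqrt k$ cannot be improved on long streams.

**Theorem 20** (Dependence on the Pattern Length)**.** *There is a constant $C$ such that, for $k\ge2$ and $N\ge T\ge Ck^3/\varepsilon$, every $(\varepsilon,\delta)$-private mechanism for $\pi$ has error $\Omega(\sqrt k/\varepsilon)$.*

*Proof.* Let $\Lambda_j$ denote the length of a longest subsequence with no strictly decreasing subsequence of length $j+1$. Choose a power of two $n$ with $k/4\le n<k$, and put $m=n+1$.

Given $h\in\{0,1\}^m$ with $h_1=0$, set $h_0=0$ and build a gadget from two families $A$ and $B$ of $m$ runs each. Run $i$ of each family consists of $m+1-i$ equal entries. Put run $i$ of $A$ into $A_1$ if $h_i<h_{i-1}$, and into $A_2$ otherwise. Put run $i$ of $B$ into $B_1$ if $h_i>h_{i-1}$, and into $B_2$ otherwise. With one further entry $z$, the gadget is
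$$A_1\,A_2\,z\,B_1\,B_2,\qquad\text{with value ranges}\quad A_2<B_2<z<A_1<B_1.$$
Within each block the runs have decreasing values, and run 1 comes last in $A_2$. Every decreasing subsequence lies in $A_1A_2$, in $B_1B_2$, or in $A_1zB_2$.

Fix $j\in[m]$. A subsequence counted by $\Lambda_j$ meets at most $j$ runs of each family. Apart from $z$, it has at most $c_j=2\sum_{i\le j}(m+1-i)$ entries, with equality only if it takes runs $1,\dots,j$ of both families. Exactly $j-h_j$ of these runs lie in $A_1B_2$. So $z$ can be added to them exactly when $h_j=1$, and $\Lambda_j=c_j+h_j$. If $z$ is replaced by a copy of the preceding entry, then $\Lambda_j=c_j+1$.

Index $H$ by $[n]$, with the all-ones row first. Concatenate $n$ gadgets in increasing value ranges, so that their values of $\Lambda_j$ add. In gadget $p$ use $h_{j+1}=(1-H_{jp})/2$, and replace $z$ exactly when $x_p=0$. Then
$$\Lambda_{j+1}=n(c_{j+1}+1)-Y_j,\qquad Y_j=\sum_px_p\frac{1+H_{jp}}2,\qquad (Hx)_j=2Y_j-Y_1.$$

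Finally, append $k-1$ runs of length $M=n(2m+1)$, with decreasing values below all the gadgets. A subsequence meeting $i$ of these runs and avoiding $\pi$ has at most $iM+\Lambda_{k-i}$ entries, and this is attained. Removing the $\prec$-minimal entries of a subsequence shows that $\Lambda_{i+1}-\Lambda_i\le\Lambda_1\le M$. Hence it is best to use all available runs, and after $k-j$ of them $L_\pi=(k-j)M+\Lambda_j$. The stream has length $O(k^3)$, so Lemma 13 applies. □

**Space and Time Analysis.** By Greene's theorem [20], $L_\pi$ is the total length of the first $k$ rows under Schensted insertion. The mechanism of Theorem 19 therefore uses $O(T)$ words and $O(k\log T)$ operations per arrival. For $k=1$ the insertion is Patience Sorting.

## 7 Extension: Query over Sliding Windows

We now release $L_\pi(\sigma[\max(1,t-W+1),t])$ at each time $t$, for a window length $W\le T$.

**Theorem 21** (Window Query Utility)**.** *For monotone patterns, Theorem 19 holds for window queries. For non-monotone $\pi$, Theorems 14–16 hold with $W$ in place of $T$. If $\varepsilon W\ge1$, every pattern admits error $O(\sqrt{W/\varepsilon}\,\log T)$ for $\delta=0$, and error $O((W/\varepsilon^2)^{1/3}\sqrt{\log T\log(1/\delta)})$ for $\delta>0$.*

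*Proof.* Lemma 17 applies to windows, so (1) holds for the increments of the window statistic. The proof of Theorem 19 uses only (1).

The first $W$ windows are prefixes, which gives the lower bounds.

For the last claim, the window statistic changes by at most one per step. Recompute it every $b$ steps. Each entry affects at most $\lceil W/b\rceil$ releases, each by at most one. Use Laplace noise with $b=\lceil\sqrt{W/\varepsilon}\rceil$, or Gaussian noise with $b=\lceil(W/\varepsilon^2)^{1/3}\rceil$, and take a union bound over the releases. □

## 8 Summary of Results

Theorems 4, 14, 15, 18 and 19 together give the classification.

**Theorem 22** (Dichotomy)**.** *Fix a pattern $\pi$. Let $0<\varepsilon\le1$, $0\le\delta\le\varepsilon/10$, $N\ge T$ and $\varepsilon T\ge C_\pi$. The optimal error for the continual release of $L_\pi$ satisfies the bounds in Table 1.*

Table 1: Optimal error over the entire stream. Constants may depend on $\pi$.

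| Pattern | Setting | Lower bound | Upper bound |
|---|---|---|---|
| Monotone | $\delta\ge0$ | as for counting (Theorem 18) | as for counting, so $O(\log^2T/\varepsilon)$ |
| Non-monotone | $\delta>0$ | $\Omega((T/\varepsilon^2)^{1/3}/\log^{1/6}T)$ | $O((T\log T\log(1/\delta)/\varepsilon^2)^{1/3})$ |
| Non-monotone | $\delta=0$ | $\Omega((T/\varepsilon^2)^{1/3}/\log^{1/6}T)$ | $O(\sqrt{T/\varepsilon})$ |
| Non-monotone | $\delta=0$, $N\ge2^{\sqrt{\varepsilon T}}$ | $\Omega(\sqrt{T/\varepsilon})$ | $O(\sqrt{T/\varepsilon})$ |

Every one of these statistics can be released once with error $O(1/\varepsilon)$. The difference between patterns therefore comes entirely from continual release. It appears already at length three: 321 has polylogarithmic error, while 231 is essentially as hard as any statistic covered by the baseline.

## 9 Conclusions

We classified longest pattern-avoiding subsequence statistics under private continual release. For a monotone pattern, the effect of one event switches a bounded number of times, and a counter suffices. For every other pattern, the stream can run a tree program on the private events, and polynomial error is unavoidable.

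Three questions remain. For pure privacy with constant $\varepsilon$ and a polynomial alphabet, our bounds leave the exponent between $1/3$ and $1/2$. Lemmas 5 and 6 use repeated values, so a full classification for streams of distinct values needs a different reduction. Finally, we do not know a classification for sets of several forbidden patterns.
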